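\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Root-$n$ Policy Learning with Continuous Actions\\ and Unknown Action Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation and optimization of deterministic policies with continuous actions. The mean outcome is a linear combination of at most $p$ action features, and the coefficients are arbitrary functions of the context. Demirer, Syrgkanis, Lewis and Chernozhukov obtained root-$n$ regret when the features are known. We show that the features need not be known. Suppose that they are well conditioned and lie in a class of bounded Gaussian width, such as the functions of bounded variation or a ball in a kernel space. Suppose also that outcomes are bounded, the logging density is bounded above and below, and the action of each candidate policy has a bounded marginal density. Then, for fixed $p$, the regret over a finite class $\Pi$ is $O(\sqrt{\log|\Pi|/n})$ plus a product of first stage errors, uniformly over the coefficient functions. The method never estimates the features. It learns a kernel whose rank does not grow with $n$. Lower bounds show that the rate fails if we drop the finite rank, the conditioning, the width bound or the density of the policy's action. For $\beta$-H\"older features of an $m$-dimensional action, the threshold for the root-$n$ rate is $\beta=m/2$. Under further regularity conditions we derive the semi-parametric efficiency bound and attain it from consistent pilot estimates.
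\end{abstract}

\section{Introduction}

We observe $n$ i.i.d.\ copies of $x=(y,a,z)$, where $z\in\cZ$ is a context, $a\in\cA$ is an action drawn from an unknown logging policy, and $y$ is an outcome with $\E[y\mid a,z]=V(a,z)$. Actions are unconfounded given $z$, so a deterministic policy $\pi:\cZ\to\cA$ has value $V(\pi)=\E[V(\pi(z),z)]$. The task is to choose $\hat\pi$ from a class $\Pi$ with small regret $\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)$.

With continuous actions, the logged action almost never equals $\pi(z)$. One can smooth over nearby actions, at the cost of a non-parametric rate that deteriorates with the dimension of the action. Demirer et al.\ \cite{DSLC} showed that the root-$n$ rate of the discrete case returns if $V$ is linear in known features of the action. This requires the analyst to supply the shape of the response, for instance that demand is linear in price. We ask whether that knowledge is needed. Our model is
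\begin{equation}\label{eq:model}
V(a,z)=\theta(z)^\top\phi(a),
\end{equation}
where both $\theta$ and $\phi$ are unknown and have at most $p$ coordinates. The features lie in a non-parametric class $\cF$. No smoothness, sparsity or signal strength is assumed for $\theta$.

Estimating $\phi$ and then applying \cite{DSLC} does not settle the question. At best, $\phi$ can be estimated at a non-parametric rate. If $\theta$ is small or oscillates, the data may say almost nothing about $\phi$.

\paragraph{Main contributions.}
Theorem~\ref{thm:main} shows that root-$n$ regret is nevertheless attainable, uniformly over $\theta$. It assumes bounded outcomes, a logging density bounded above and below, and well conditioned features from a class of bounded Gaussian width. The condition on a policy is that the random variable $\pi(z)$ has a bounded density. This concerns only the marginal law of the action. The joint law of $(\pi(z),z)$ may be singular with respect to the data. For other policies the theorem gives a rate in terms of a modulus of continuity, which again depends only on the law of $\pi(z)$.

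The estimator is a doubly robust kernel estimator whose kernel is learned from the data. The main step of the proof shows that a greedy search, run from fine scales to coarse scales, finds a kernel with bias $O(n^{-1/2})$ and with rank and norm bounded independently of $n$.

Theorem~\ref{thm:lower} gives a lower bound for each of four relaxations: concentrated policies, unbounded rank, ill conditioned features and rough features. Theorem~\ref{thm:eff} gives the efficiency bound at a fixed non-degenerate instance, and attains it from pilot estimates that may converge arbitrarily slowly. Under random assignment and homoskedastic noise, the bound is that of \cite{DSLC} plus one explicit term. If the policy also preserves the marginal law of the action, not knowing the features at most doubles the bound.

\paragraph{Robustness to mis-specification.}
If the true regression function $V_0$ is only close to a function $V$ of the form \eqref{eq:model}, Theorem~\ref{thm:main} still holds for the policy values of $V$. The $L^2$ distance between $V_0$ and $V$ is added to the first stage error (Remark~\ref{rem:mis}).

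\paragraph{Double robustness and scope.}
First stage estimates of the outcome regression and the logging density enter through the product of their errors. If the logging density is known, no regression is needed. In two respects we assume more than \cite{DSLC}. Our features do not depend on the context, and we use a logging density with full support, whereas they use only conditional second moments of the features. Our results are statistical, and we make no claim of computational efficiency.

\paragraph{Related Literature.}
Root-$n$ policy learning with discrete actions is well understood \cite{DLL,KT,AW,FS}. For continuous actions, kernel methods \cite{KZ,KU} give non-parametric rates. Mou et al.\ \cite{MDWB} characterize off-policy estimation without overlap when $V$ lies in a kernel space jointly in $(a,z)$, which restricts the dependence on the context. Kaddour et al.\ \cite{Kad} learn both factors of \eqref{eq:model} in order to estimate conditional effects.

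The closest results with unknown factors concern finite matrices. Xi, Yu and Chen \cite{XYC} observed that low rank can replace coverage of the target policy. Jedra et al.\ \cite{Jed} give nearly optimal policy evaluation for low-rank bandits. Inference and efficiency for linear functionals of low-rank matrices are developed in \cite{XY,CHLZ}. The bounds in \cite{XYC,Jed} grow with the numbers of contexts and actions, and the methods of \cite{Jed,XY,CHLZ} recover both singular subspaces. Here both sets are infinite, each context is seen once, and neither subspace need be recoverable. We know of no earlier root-$n$ guarantee in this situation.

Several of our tools are borrowed. The duality between balancing weights and a modulus of continuity is from minimax linear estimation \cite{Don,HW}. Adding violated tests until a volume argument forces termination is familiar from low-rank reinforcement learning \cite{OLIVE}, and the determinant potential is standard in linear bandits \cite{APS}. Those arguments allow a number of rounds logarithmic in the accuracy. Our ordering of scales removes the logarithm. The lower bounds use two-point and mixture arguments in the style of \cite{BM,RTLV}. The efficient estimator uses the skeleton decomposition of a low-rank matrix \cite{GTZ}.

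\section{Off-Policy Evaluation and Optimization with a Learned Kernel}\label{sec:setup}

Fix a known probability measure $\nu$ on $\cA$, and let $\mu(a\mid z)$ be the logging density with respect to $\nu$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu\otimes P_z)$, including for functions of only one argument. The Euclidean norm is $|\cdot|$. For a function of the action, let $\|f\|_\pi^2=\E[f(\pi(z))^2]$. As usual, suprema and selections are taken to be measurable.

Let $\tilde V$ and $\tilde\mu$ be first stage estimates from an independent sample. We condition on them throughout.

\begin{assumption}\label{as:log}
We have $|y|,|V|,|\tilde V|\le1$, and both $\mu$ and $\tilde\mu$ take values in $[1/\kappa,\kappa]$.
\end{assumption}

Let $\cF$ be a known, convex and symmetric class of measurable functions $\cA\to[-1,1]$, and put $\cF_\eta=\{f\in\cF:\|f\|\le\eta\}$. Its Gaussian width is
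\[
D=\sup_Q\ \E\sup_{f\in\cF}G_Q(f).
\]
Here $Q$ ranges over probability measures on $\cA$, and $G_Q$ is the centered Gaussian process with covariance $\int ff'\,dQ$.

\begin{assumption}\label{as:feat}
The width $D$ is finite. Equation \eqref{eq:model} holds for all $(a,z)$, with $\theta$ measurable and at most $p$ features. The features are orthonormal in $L^2(\nu)$, and for some $H\ge1$ we have $c^\top\phi\in H\cF$ for every unit vector $c$.
\end{assumption}

The constant $H$ measures conditioning. If the original features belong to $\cF$ and their Gram matrix in $L^2(\nu)$ is at least $\lambda^2I$, then orthonormalizing gives $H=\sqrt p/\lambda$. Under Assumption~\ref{as:log}, this is equivalent up to a factor $\kappa$ to a lower bound on $\E[\phi\phi^\top\mid z]$, the matrix inverted in \cite{DSLC}. Note that $|\theta(z)|^2=\int V(a,z)^2d\nu(a)\le1$.

For a weight function $W(a,z)$, define the doubly robust score
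\begin{equation}\label{eq:score}
S_W(x)=\int W(a',z)\tilde V(a',z)\,d\nu(a')+\frac{W(a,z)}{\tilde\mu(a\mid z)}\,\bigl(y-\tilde V(a,z)\bigr).
\end{equation}
Put $R=(\mu/\tilde\mu-1)(V-\tilde V)$. Integrating over $y$ and $a$ gives
\begin{equation}\label{eq:dr}
\E[S_W\mid z]=\int W\,(V+R)\,d\nu,\qquad \E[S_W^2]\le(2+8\kappa^3)\|W\|^2 .
\end{equation}
Let $h$ be an upper bound on $\|R\|$. One such bound is the product of the $L^4$ norms of $\mu/\tilde\mu-1$ and $V-\tilde V$. If $\tilde\mu=\mu$, we can take $h=0$ and $\tilde V=0$.

Fix a policy $\pi$. A \emph{kernel} $T$ is a finite list of pairs $(w_k,g_k)$ of functions on $\cA$, with $w_k\in L^2(\nu)$ and $g_k$ bounded. It defines an operator and a weight,
\[
Tf=\sum_k\ip{w_k}{f}\,g_k,\qquad W_T(a,z)=\sum_kw_k(a)\,g_k(\pi(z)).
\]
For bounded functions $f',f$ on $\cA$, let
\[
\Lambda(f',f)=\E\Bigl[f(\pi(z))\int f'(a)V(a,z)\,d\nu(a)\Bigr],\qquad N(f)=\sup_{f'\in\cF}|\Lambda(f',f)| .
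\]
Since $\Lambda(\phi_j,f)=\E[\theta_j(z)f(\pi(z))]$, we have $V(\pi)=\sum_j\Lambda(\phi_j,\phi_j)$ and $\ip{W_T}{V}=\sum_j\Lambda(\phi_j,T\phi_j)$. Each $\phi_j/H$ belongs to $\cF$, so
\begin{equation}\label{eq:bias}
\bigl|V(\pi)-\ip{W_T}{V}\bigr|\le pH^2\sup_{f\in\cF}N(f-Tf).
\end{equation}
The right side can be estimated without knowing $\phi$, because the score $S_{f'}(x)f(\pi(z))$ estimates $\Lambda(f',f)$. We will choose $T$ to make it small, estimate $V(\pi)$ from the scores $S_{W_T}$, and maximize over $\Pi$.

\begin{remark}[Known Features]
If $\phi$ is known, the choice $w_k=g_k=\phi_k$ gives $\ip{W_T}{V}=V(\pi)$. When $\mu=\tilde\mu=1$ and $\tilde V$ is linear in $\phi$, the score $S_{W_T}$ is that of \cite{DSLC}.
\end{remark}

\begin{remark}[Smoothing Kernels]
A smoothing kernel makes $f-Tf$ small as a function, for every $f\in\cF$. This takes a growing rank, and hence a growing variance. In \eqref{eq:bias} we only need $f-Tf$ to be small in the seminorm $N$, which depends on at most $p$ linear functionals. The difficulty is that these functionals are unknown and their representers may be arbitrarily rough.
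\end{remark}

\section{Theoretical Analysis}

Let $J$ be the smallest positive integer with
\begin{equation}\label{eq:J}
2^J\ge(2+37H^2J)^{2p}.
\end{equation}
Then $J=O(p\log(2pH))$. Split the sample into $J+2$ folds of size $n_0=\lfloor n/(J+2)\rfloor$. Let $\hat\Lambda_i(f',f)$ be the mean of $S_{f'}(x)f(\pi(z))$ on fold $i$, and let $\hat N_i(f)=\sup_{f'\in\cF}|\hat\Lambda_i(f',f)|$. The constant $c_0\ge1$ below depends only on $\kappa$ and comes from Lemma~\ref{lem:conc}.

\begin{algo}[Fine-to-Coarse Kernel Learning]\label{alg}
The inputs are a policy $\pi$ and tolerances $t\in(0,1]$ and $s\ge t$. Set $\Delta=3c_0\sqrt J\,s$ and $\eta_0=t$. The \emph{levels} are those numbers $t,2t,4t,\dots$ that are less than $2$.
\begin{enumerate}
\item For $i=1,\dots,J$, do the following. Call a level $\eta$ \emph{cleared in round $i$} if for every $f\in\cF_\eta$ there is $b\in\R^{i-1}$ with
\[
|b|\le\eta,\qquad \hat N_i\Bigl(f-\sum_{k<i}b_kg_k\Bigr)\le2\Delta .
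\]
If every level $\eta\ge\eta_{i-1}$ is cleared, go to Step 2. Otherwise, let $\eta_i$ be the smallest such level that is not cleared. Choose $f_i\in\cF_{\eta_i}$ for which no $b$ exists, and add the \emph{test} $g_i=f_i/\eta_i$.
\item Given the tests $g_k$, choose $w_k\in L^2(\nu)$ with $\sum_k\|w_k\|^2\le4p$ so as to minimize $\sup_{f\in\cF}\hat N_{J+1}(f-Tf)$, up to an additive error $\Delta$.
\item Return $\hat V(\pi)$, the median of means of $S_{W_T}$ on fold $J+2$, at the confidence level specified in Appendix~\ref{app:conc}.
\end{enumerate}
\end{algo}

We run the algorithm for each $\pi\in\Pi$ on the same folds, and take $\hat\pi\in\arg\max_{\pi\in\Pi}\hat V(\pi)$.

\paragraph{Regret bound.}
Define the modulus
\[
\omega_\pi(t)=\sup_{f\in\cF_t}\|f\|_\pi .
\]
Call $\pi$ \emph{$B$-spread} if the law of $\pi(z)$ has density at most $B$ with respect to $\nu$. In that case $\omega_\pi(t)\le\sqrt B\,t$.

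\begin{theorem}[Regret with Unknown Features]\label{thm:main}
Let Assumptions~\ref{as:log} and~\ref{as:feat} hold, let $\Pi$ be finite, and let $\delta\in(0,1/2)$. Suppose that
\begin{equation}\label{eq:ts}
1\ge t\ge h+\frac{D+\sqrt{\log((J+2)|\Pi|/\delta)}}{\sqrt{n_0}},\qquad s\ge t+\max_{\pi\in\Pi}\omega_\pi(t).
\end{equation}
Then with probability at least $1-\delta$,
\[
\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le C\,p^{3/2}H^3\sqrt J\;s,
\]
where $C$ depends only on $\kappa$. The regret of $\hat\pi$ is at most twice this bound. In particular, if every policy is $B$-spread, the smallest permitted $t$ and the choice $s=2\sqrt B\,t$ give
\begin{equation}\label{eq:regret}
\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)=O\left(\sqrt B\,p^{3/2}H^3\left[J\,\frac{D+\sqrt{\log(J|\Pi|/\delta)}}{\sqrt n}+\sqrt J\,h\right]\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound involves no property of $\theta$ and no property of the context space. The feature class contributes the additive term $D/\sqrt n$, which does not grow with $|\Pi|$. We have not optimized the powers of $p$ and $H$.

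\paragraph{Lower bounds.}
For $\beta>0$, let $\cF^\beta$ be the unit H\"older ball on $[0,1]^m$. Its members have all derivatives of order less than $\beta$ bounded by one, and those of order $\lceil\beta\rceil-1$ are $(\beta-\lceil\beta\rceil+1)$-H\"older with constant one.

\begin{theorem}[Necessity of the Conditions]\label{thm:lower}
Let $\mu=1$ and $y\in\{-1,1\}$, and let $P_z$ be known. In each case below, every procedure incurs the stated loss with probability at least $1/4$ on some instance.
\begin{enumerate}
\item[(a)] \emph{Concentrated policies.} Fix $\cF$, $P_z$, $\pi$, a function $f_0\in\cF$ with $\|f_0\|\ge2/\sqrt n$, and $f\in\cF_{1/\sqrt n}$. Over instances with $p=1$ and $H=4/\|f_0\|$, the error in estimating $V(\pi)$ is at least $\frac14\E|f(\pi(z))|$.
\item[(b)] \emph{Unbounded rank.} Fix $\cF$, $P_z$, $\pi$ and a jointly measurable family $f_z\in\cF_{1/\sqrt n}$. Over instances with $V(\cdot,z)\in\cF$ for all $z$, the error in estimating $V(\pi)$ is at least $\frac14|\E f_z(\pi(z))|$.
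\end{enumerate}
Next let $\cF=\cF^\beta$ and let $\nu$ be uniform. Let $z=(z_1,z_2)$ be uniform on $[0,1]^m\times[0,1]^m$, and let $\Pi$ consist of the two $1$-spread policies $\pi_j(z)=z_j$. The constant $c>0$ depends only on $\beta$ and $m$.
\begin{enumerate}
\item[(c)] \emph{Ill conditioned features.} Over instances with $p=1$ and $V(\cdot,z)\in\cF^\beta$, with no bound on $H$, the regret of a choice from $\Pi$ is at least $c\,n^{-\beta/(2\beta+m)}$.
\item[(d)] \emph{Rough features.} Over instances with $p=1$ and a unit-norm feature in $2\cF^\beta$, the regret of a choice from $\Pi$ is at least $c\,n^{-2\beta/(2\beta+m)}$. This is slower than $n^{-1/2}$ when $\beta<m/2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show what finite rank provides. Without it, an adversary can hide a different perturbation at $\pi(z)$ for each context. With it, a few perturbations must serve all contexts. Part (a) matches $\omega_\pi(n^{-1/2})$ except that it uses the $L^1$ norm in place of the $L^2$ norm. The two have the same order in Example~\ref{ex:holder}, although not in general.

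\paragraph{Semi-parametric efficient variance.}
Fix an instance with exactly $p$ features, and a $B$-spread policy $\pi$ whose action has density $q$. Put
\[
\sigma^2(a,z)=\Var(y\mid a,z),\qquad\Omega=\E[\theta\theta^\top],\qquad\alpha(a)=q(a)\,\E[\theta(z)\mid\pi(z)=a].
\]
Let $\alpha^\perp=\alpha-(\int\alpha\phi^\top d\nu)\phi$ be the part of $\alpha$ orthogonal to the features. Let $\cW$ be the set of $W\in L^2(\nu\otimes P_z)$ that satisfy, almost everywhere,
\begin{equation}\label{eq:W}
\int W(a,z)\phi(a)\,d\nu(a)=\phi(\pi(z)),\qquad\int W(a,z)\theta(z)\,dP_z(z)=\alpha(a).
\end{equation}
With known features, only the first constraint would be present. Finally, let $\cI(r)=\int_0^r\sup_Q\sqrt{\log\mathcal N(\epsilon,\cF,L^2(Q))}\,d\epsilon$ be the uniform entropy integral, where $\mathcal N$ denotes the covering number.

\begin{theorem}[Semi-parametric Efficiency]\label{thm:eff}
Let Assumptions~\ref{as:log} and~\ref{as:feat} hold and let $\pi$ be $B$-spread. Suppose that $\Omega$ is invertible, $\sigma^2$ is bounded away from zero, and the span of $\cF$ is dense in $L^2(\nu)$.
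\begin{enumerate}
\item[(a)] In model \eqref{eq:model}, with $p$ unknown features in the span of $\cF$, the efficiency bound for $V(\pi)$ is
\[
V_{\rm eff}=\Var\bigl(V(\pi(z),z)\bigr)+\min_{W\in\cW}\bigl\|\sigma W/\sqrt\mu\bigr\|^2 .
\]
The minimizer $W^*$ exists and is unique. If $\mu=1$ and $\sigma$ is constant, the minimum equals
\begin{equation}\label{eq:price}
\sigma^2\,\E|\phi(\pi(z))|^2+\sigma^2\int(\alpha^\perp)^\top\Omega^{-1}\alpha^\perp\,d\nu ,
\end{equation}
and the second term is at most $\sigma^2Bp$.
\item[(b)] Suppose also that $\cI(1)<\infty$ and $h=o(n^{-1/2})$. Suppose the first stage supplies $\tilde\phi$ with coordinates in $H\cF$, $\tilde\theta$ with $|\tilde\theta|\le1$, and $\tilde W$. Assume that the $L^2$ distances from $\tilde V,\tilde\mu,\tilde\phi,\tilde\theta,\tilde W$ to $V,\mu,\phi,\theta,W^*$ are at most $\gamma_n$, for a known positive sequence $\gamma_n\to0$ that may be arbitrarily slow. Then there is a regular estimator $\check V$ with $\sqrt n(\check V-V(\pi))\Rightarrow \mathrm{Normal}(0,V_{\rm eff})$.
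\end{enumerate}
\end{theorem}

The first term of \eqref{eq:price} is the noise term in the bound of \cite{DSLC}. The second is the cost of not knowing the features. We now give some instances of Theorem~\ref{thm:main}, with $p,H,\kappa,\delta$ fixed and $h=O(n^{-1/2})$.

\begin{example}[H\"older Features]\label{ex:holder}
The class $\cF^\beta$ has sup-norm entropy $O(\epsilon^{-m/\beta})$ \cite[Theorem 2.7.1]{vdVW}. By Dudley's bound, $D<\infty$ when $\beta>m/2$. Spread policies are therefore learned at the root-$n$ rate when $\beta>m/2$. By Theorem~\ref{thm:lower}(d), this is impossible when $\beta<m/2$. We do not settle the boundary case.

Now let $\beta>m/2$, and suppose that $\pi(z)$ falls in any cube of side $r$ with probability $O(r^d)$, where $0\le d\le m$. On such a cube, Taylor's theorem and the equivalence of norms on polynomials bound $\sup f^2$ by a constant times $r^{2\beta}+r^{-m}\int_{\rm cube}f^2$. Summing over a grid gives $\omega_\pi(t)^2=O(r^{2\beta}+r^{d-m}t^2)$ for uniform $\nu$. Optimizing $r$, the evaluation error is
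\[
O\bigl(n^{-\beta/(2\beta+m-d)}\bigr).
\]
Only the codimension $m-d$ matters. The rate is optimal when $\pi(z)$ is uniform on a $d$-dimensional coordinate slice. To see this, apply Theorem~\ref{thm:lower}(a) to a bump of width $r$ and height of order $r^\beta$ in the other $m-d$ coordinates.
\end{example}

\begin{example}[High-Dimensional Actions]\label{ex:hd}
The unit ball of a reproducing kernel Hilbert space with kernel bounded by one has $D\le1$ in every dimension. For a second example, let $\nu$ be uniform on $[0,1]^m$. Let $\cF$ be the convex hull of the functions $\cos(2\pi k^\top a+c)$, with $k\in\{0,1\}^m$ and $c\in\R$. Then $D=O(\sqrt m)$, so a spread policy is evaluated with error $O(\sqrt{m/n})$. Without a bound on the rank, the error is at least $1/4$ for all $n\le2^m$. Indeed, $f(a)=2^{-m}\sum_k\cos(2\pi k^\top a)$ has $f(0)=1$ and $\|f\|\le2^{-m/2}$, and Theorem~\ref{thm:lower}(b) applies to its translates $f_z(a)=f(a-\pi(z))$.
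\end{example}

\begin{remark}[Infinite Policy Classes]
If the members of $\cF$ are $1$-Lipschitz, then $V(\cdot,z)$ is $H$-Lipschitz. We may then replace $\Pi$ by an $n^{-1/2}$-net in the supremum norm. For a class of $B$-spread policies with covering numbers $(C/\epsilon)^d$, the term $\log|\Pi|$ in \eqref{eq:regret} becomes $O(d\log n)$.
\end{remark}

\begin{remark}[Mis-specification]\label{rem:mis}
Suppose that $\E[y\mid a,z]=V_0(a,z)$, and that $V$ satisfies Assumption~\ref{as:feat} with $|V|\le1$. Then \eqref{eq:dr} holds with $R=(\mu/\tilde\mu-1)(V_0-\tilde V)+V_0-V$. The proof of Theorem~\ref{thm:main} uses the conditional mean of $y$ only through \eqref{eq:dr}, so the theorem applies with any $h\ge\|R\|$.
\end{remark}

\section{Application: Personalized Pricing}

Let $a\in[0,1]$ be a price and let $y$ be the revenue from a customer who buys at most one unit. Suppose that customers belong to $p$ latent types, as in latent class demand models \cite{KR}. Type $k$ has an unknown non-increasing demand curve $d_k:[0,1]\to[0,1]$, and the context determines the type probabilities in an arbitrary way. Then
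\[
V(a,z)=\sum_{k=1}^p\Pr(\text{type }k\mid z)\;a\,d_k(a).
\]
The revenue curves $a\,d_k(a)$ are bounded by one and have total variation at most two. The class of such functions has uniform entropy $O(1/\epsilon)$ \cite[Theorem 2.7.5]{vdVW}, so $D$ is an absolute constant.

Suppose that Assumption~\ref{as:log} holds and that the Gram matrix of the revenue curves is bounded below. For fixed $p$, Theorem~\ref{thm:main} gives regret $O(\sqrt{\log(|\Pi|/\delta)/n}+h)$ over any finite class of pricing rules whose prices have bounded densities. The demand curves need not be continuous. By contrast, Theorem~\ref{thm:lower}(a) shows that for uniform $\nu$ the value of a single common price cannot be estimated faster than $n^{-1/3}$, even over Lipschitz features. In this sense a personalized price is easier to evaluate than a common one.

\section{Application: Resource Allocation}

Suppose that a fixed stock of resources, with attribute distribution $\nu$, must be matched to units, as when teachers are assigned to classrooms \cite{GIR}. An allocation $\pi$ is feasible when $\pi(z)$ has law $\nu$. Thus every feasible allocation is $1$-spread. Under Assumptions~\ref{as:log} and~\ref{as:feat}, the bound \eqref{eq:regret} applies to any finite set of feasible allocations. With features in a kernel ball, it has no explicit dependence on the number of attributes.

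If the logged assignment was random and the noise is homoskedastic, then under the conditions of Theorem~\ref{thm:eff}(a) we have $\E|\phi(\pi(z))|^2=p$ and
\[
\Var\bigl(V(\pi(z),z)\bigr)+p\sigma^2\ \le\ V_{\rm eff}\ \le\ \Var\bigl(V(\pi(z),z)\bigr)+2p\sigma^2 .
\]
The left side is the bound with known features. Asymptotically, knowing the functional form is worth at most a doubling of the sample.

\appendix

\section{Concentration of the Scores}\label{app:conc}

In Appendices~\ref{app:conc} and~\ref{app:main}, $C$ denotes constants that depend only on $\kappa$. Fix $\pi\in\Pi$, and put
\[
\delta'=\frac{\delta}{(J+2)^2|\Pi|},\qquad u=\log(1/\delta').
\]
By \eqref{eq:ts}, we have $u/n_0\le2t^2$. We use three standard results.
\begin{itemize}
\item \emph{Sudakov--Fernique.} If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.
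\item \emph{Talagrand's inequality} \cite{Bou}. Let $Z$ be the largest absolute deviation of a mean of $n_0$ i.i.d.\ observations from its expectation, over a class with uniform bound $M$ and second moments at most $v$. With probability at least $1-e^{-u}$, we have $Z\le2\E Z+C\sqrt{vu/n_0}+CMu/n_0$.
\item \emph{Median of means} \cite{LM}. With $\lceil8u\rceil$ blocks, the median of means of a variable with second moment $v$ has error at most $C\sqrt{vu/n_0}$, with probability at least $1-e^{-u}$. If there are fewer observations than blocks we return zero, which satisfies the same bound. Step 3 uses this estimator.
\end{itemize}

\begin{lemma}\label{lem:conc}
There is $c_0\ge1$, depending only on $\kappa$, with the following property. Fix a fold and a function $g$ with $\sup|g|\le1/t$ and $\|g\|_\pi\le s/t$. Each of the following holds with probability at least $1-\delta'$:
\[
\sup_{f',f\in\cF}|(\hat\Lambda-\Lambda)(f',f)|\le c_0s,\qquad\sup_{f'\in\cF}|(\hat\Lambda-\Lambda)(f',g)|\le c_0s .
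\]
\end{lemma}

\begin{proof}
By \eqref{eq:dr} and Cauchy--Schwarz, the bias of $\hat\Lambda(f',f)$ is at most $h\|f\|_\pi$. This is at most $s$ in both cases.

The map $f'\mapsto S_{f'}(x)$ is linear and is bounded by $1+2\kappa$ on $\cF$. For every bounded $f'$ it satisfies
\begin{equation}\label{eq:Qx}
S_{f'}(x)^2\le C\int f'^2\,dQ_x,\qquad Q_x=\tfrac12(\nu+\delta_a),
\end{equation}
where $\delta_a$ is the point mass at $a$. Symmetrize with independent standard Gaussians $\xi_l$, and condition on the observations $x_l$ of the fold. Absolute values may be dropped because $\cF$ is symmetric.

Consider the process $\sum_l\xi_lS_{f'}(x_l)f(\pi(z_l))$. By \eqref{eq:Qx}, its increment between $(f_1',f_1)$ and $(f_2',f_2)$ has variance at most
\[
Cn_0\bigl(\|f_1'-f_2'\|_{L^2(Q)}^2+\|f_1-f_2\|_{L^2(Q')}^2\bigr).
\]
Here $Q$ is the average of the $Q_{x_l}$, and $Q'$ is the empirical law of the $\pi(z_l)$. Compare with a multiple of $G_Q(f')+G_{Q'}(f)$, with independent summands. The expected supremum is at most $C\sqrt{n_0}D$. Talagrand's inequality then bounds the centered deviation by $C((D+\sqrt u)/\sqrt{n_0}+u/n_0)\le Ct$.

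For the process $\sum_l\xi_lS_{f'}(x_l)g(\pi(z_l))$, let $Q$ be the average of the $Q_{x_l}$ with weights proportional to $g(\pi(z_l))^2$. The conditional expected supremum is at most $CD(\sum_lg(\pi(z_l))^2)^{1/2}$, whose mean is at most $CD\sqrt{n_0}\|g\|_\pi$. Talagrand's inequality bounds the centered deviation by
\[
C\|g\|_\pi\frac{D+\sqrt u}{\sqrt{n_0}}+\frac{Cu}{n_0t}\le Cs+Ct .
\]
Since $t\le s$, both claims follow.
\end{proof}

\section{Proof of Main Regret Theorem~\ref{thm:main}}\label{app:main}

Every test satisfies $tg_i=(t/\eta_i)f_i\in\cF_t$. Hence
\begin{equation}\label{eq:tests}
\sup|g_i|\le1/t,\qquad\|g_i\|_\pi\le\omega_\pi(t)/t\le s/t .
\end{equation}
The tests used on a fold depend only on earlier folds, so Lemma~\ref{lem:conc} applies conditionally. Let $\mathcal E$ be the event that its conclusions hold on each of the first $J+1$ folds, for all tests chosen before that fold, and that the median of means bound holds in Step 3. There are at most $(J+1)^2+1$ conditions, so $\Pr(\mathcal E)\ge1-\delta/|\Pi|$. We work on $\mathcal E$.

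Let $f\in\cF$, and let $b$ be a coefficient vector for the tests chosen before fold $i$. By bilinearity,
\begin{equation}\label{eq:Nerr}
\Bigl|\hat N_i\Bigl(f-\sum_kb_kg_k\Bigr)-N\Bigl(f-\sum_kb_kg_k\Bigr)\Bigr|\le c_0s\,(1+\sqrt J\,|b|).
\end{equation}
The right side is at most $\Delta$ if $|b|\le2$, and at most $\sqrt p\,\Delta$ if $|b|\le2\sqrt p$.

Let $p'\le p$ be the number of features. Define vectors in $\R^{p'}$ by
\[
L(f)=\E[\theta(z)f(\pi(z))],\qquad v_i=L(g_i).
\]
Since $|\theta|\le1$, we have $|L(f)|\le\|f\|_\pi$. Also $\Lambda(f',f)=(\int f'\phi\,d\nu)^\top L(f)$. Bessel's inequality gives $|\int f'\phi\,d\nu|\le1$ for $f'\in\cF$, and $c^\top\phi/H\in\cF$ for every unit vector $c$. Therefore
\begin{equation}\label{eq:equiv}
|L(f)|/H\le N(f)\le|L(f)| .
\end{equation}
Equations \eqref{eq:Nerr} and \eqref{eq:equiv} give the first two of the following facts.
\begin{enumerate}
\item[(F1)] If level $\eta$ is cleared in round $i$, then each $f\in\cF_\eta$ satisfies $L(f)=\sum_{k<i}b_kv_k+r$ for some $|b|\le\eta$ and $|r|\le3H\Delta$.
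\item[(F2)] If a test is added in round $i$, then $|L(f_i)-\sum_{k<i}b_kv_k|>\Delta$ for all $|b|\le\eta_i$.
\item[(F3)] The sequence $\eta_i$ is non-decreasing, and every level below $\eta_i$ was cleared in some round $i'\le i$.
\end{enumerate}
For (F3), note that such a level lies in $[\eta_{i'-1},\eta_{i'})$ for some $i'\le i$.

\begin{lemma}[Bounded Number of Rounds]\label{lem:rounds}
On $\mathcal E$, fewer than $J$ tests are added. Consequently, every level is cleared in some round.
\end{lemma}

\begin{proof}
Suppose that $J$ tests are added. Put
\[
\tau_i=\Delta/\eta_i,\qquad\Gamma_i=\sum_{k\le i}v_kv_k^\top,\qquad A_i=\Gamma_{i-1}+\tau_i^2I .
\]
We use the least-norm identity
\begin{equation}\label{eq:ridge}
v^\top A_i^{-1}v=\min\Bigl\{|b|^2+|r|^2/\tau_i^2:\ v=\sum_{k<i}b_kv_k+r\Bigr\}.
\end{equation}

\emph{Each new test is large.} Dividing (F2) by $\eta_i$ shows that $v_i$ has no representation with both $|b|\le1$ and $|r|\le\tau_i$. Hence $v_i^\top A_i^{-1}v_i>1$, and
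\begin{equation}\label{eq:gain}
\frac{\det(\Gamma_i+\tau_i^2I)}{\det(\Gamma_{i-1}+\tau_i^2I)}=1+v_i^\top A_i^{-1}v_i>2 .
\end{equation}

\emph{No later test is much larger.} We claim that
\begin{equation}\label{eq:later}
v_j^\top A_i^{-1}v_j\le37H^2\qquad\text{for all }j\ge i .
\end{equation}
If $\eta_i=t$, then \eqref{eq:tests} gives $|v_j|\le s/t\le\tau_i$, which suffices. Otherwise, by (F3), the level $\eta=\eta_i/2$ was cleared in a round $i'\le i$. Since $\eta\le\eta_j$, the function $\eta g_j=(\eta/\eta_j)f_j$ lies in $\cF_\eta$. Apply (F1) to it and divide by $\eta$. This represents $v_j$ with $|b|\le1$ and $|r|\le6H\tau_i$. Now \eqref{eq:ridge} gives \eqref{eq:later}.

Inequality \eqref{eq:later} says that $v_jv_j^\top\preceq37H^2A_i$. Summing over $j\ge i$, we obtain
\begin{equation}\label{eq:dom}
\Gamma_J\preceq M A_i\quad\text{for all }i\le J,\qquad M=1+37H^2J .
\end{equation}

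\emph{Each eigenvalue contributes a bounded amount.} Let $\lambda_{l,i}$ be the $l$-th largest eigenvalue of $\Gamma_i$. It is non-decreasing in $i$, and $\lambda_{l,0}=0$. Take logarithms in \eqref{eq:gain} and sum over $i$:
\begin{equation}\label{eq:sum}
J\log2<\sum_{l=1}^{p'}\sum_{i=1}^J\log\Bigl(1+\frac{\lambda_{l,i}-\lambda_{l,i-1}}{\lambda_{l,i-1}+\tau_i^2}\Bigr).
\end{equation}
An index $l$ with $\lambda_{l,J}=0$ contributes nothing. For any other $l$, put $\rho=\lambda_{l,J}/M>0$. By \eqref{eq:dom}, we have $\rho\le\lambda_{l,i-1}+\tau_i^2$ for all $i$. Therefore $\lambda_{l,i-1}+\rho\le2(\lambda_{l,i-1}+\tau_i^2)$. Since $\log(1+2x)\le2\log(1+x)$ for $x\ge0$, the inner sum in \eqref{eq:sum} is at most
\[
2\sum_{i=1}^J\log\frac{\lambda_{l,i}+\rho}{\lambda_{l,i-1}+\rho}=2\log(1+M).
\]
Thus $2^J<(2+37H^2J)^{2p}$, which contradicts \eqref{eq:J}.

It follows that Step 1 stops in a round $i$ in which all levels $\eta\ge\eta_{i-1}$ are cleared. The lower levels were cleared earlier, by (F3).
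\end{proof}

\begin{lemma}[Existence of a Balanced Kernel]\label{lem:kernel}
On $\mathcal E$, there are $w_k$ with $\sum_k\|w_k\|^2\le4p$ such that $\sup_{f\in\cF}N(f-Tf)\le3\sqrt p\,H\Delta$.
\end{lemma}

\begin{proof}
Let $X$ be the matrix whose columns are the $v_k$. Every $f\in\cF$ satisfies
\begin{equation}\label{eq:rep}
L(f)=Xb+r\quad\text{for some }|b|\le2\|f\|,\ |r|\le3H\Delta .
\end{equation}
If $\|f\|\le t$, take $b=0$ and use $|L(f)|\le\omega_\pi(t)\le\Delta$. Otherwise there is a level in $[\|f\|,2\|f\|)$. It was cleared by Lemma~\ref{lem:rounds}, so (F1) applies.

Write a singular value decomposition $X=\sum_{j\le p'}\sigma_jc_jd_j^\top$, where the $c_j$ form an orthonormal basis of $\R^{p'}$. The $d_j$ with $\sigma_j>0$ are orthonormal, and we set the others to zero. Let $|\cdot|_\cF$ be the gauge of $\cF$, which is a seminorm on its span. By \eqref{eq:rep} and homogeneity,
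\[
|c_j^\top L(f)|\le2\sigma_j\|f\|+3H\Delta\,|f|_\cF\qquad\text{for all }f\in\operatorname{span}\cF .
\]
Regard $c_j^\top L$ as a functional on the diagonal of $L^2(\nu)\times\operatorname{span}\cF$. By the Hahn--Banach theorem it extends to the product, dominated by $(f_1,f_2)\mapsto2\sigma_j\|f_1\|+3H\Delta|f_2|_\cF$. Apply the Riesz theorem to the first component of the extension. This gives $e_j\in L^2(\nu)$ with $\|e_j\|\le2$ and
\[
|c_j^\top L(f)-\sigma_j\ip{e_j}{f}|\le3H\Delta\qquad\text{for all }f\in\cF .
\]
Set $w_k=\sum_j(d_j)_k\,e_j$. Then $\sum_k\|w_k\|^2\le\sum_j\|e_j\|^2\le4p$, and
\[
L(Tf)=\sum_j\ip{e_j}{f}\,Xd_j=\sum_j\sigma_j\ip{e_j}{f}\,c_j .
\]
Hence $|L(f-Tf)|\le3\sqrt p\,H\Delta$ on $\cF$, and \eqref{eq:equiv} completes the proof.
\end{proof}

Now let $T$ be the kernel chosen in Step 2. For any feasible weights and any $f\in\cF$, the vector $(\ip{w_k}{f})_k$ has norm at most $2\sqrt p$. By \eqref{eq:Nerr}, the empirical and population objectives of Step 2 therefore differ by at most $\sqrt p\,\Delta$ on the feasible set. Lemma~\ref{lem:kernel} gives
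\[
\sup_{f\in\cF}N(f-Tf)\le3\sqrt p\,H\Delta+2\sqrt p\,\Delta+\Delta\le6\sqrt p\,H\Delta .
\]
By \eqref{eq:bias}, we have $|V(\pi)-\ip{W_T}{V}|\le6p^{3/2}H^3\Delta$. By \eqref{eq:tests},
\[
\|W_T\|\le\sum_k\|w_k\|\,\|g_k\|_\pi\le2\sqrt{pJ}\,s/t .
\]
Equation \eqref{eq:dr} and the median of means bound then give
\[
|\hat V(\pi)-\ip{W_T}{V}|\le\bigl(h+C\sqrt{u/n_0}\bigr)\|W_T\|\le C\sqrt{pJ}\,s .
\]
Since $\Delta=3c_0\sqrt J\,s$, the total error is at most $Cp^{3/2}H^3\sqrt J\,s$. A union bound over $\Pi$ proves the evaluation bound. The regret of a maximizer of $\hat V$ is at most twice the largest evaluation error. For $B$-spread policies we have $B\ge1$, so $t+\omega_\pi(t)\le2\sqrt B\,t$, which gives \eqref{eq:regret}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In each part we construct two instances, or two mixtures of instances, indexed by a sign. Their sample laws are within total variation distance $1/2$. Any rule then misidentifies the sign with probability at least $1/4$ on some instance.

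\paragraph{Parts (a) and (b).}
For (a), let $\vartheta(z)\in\{-1,1\}$ be the sign of $f(\pi(z))$, and set
\[
V_\pm(a,z)=\vartheta(z)\,(f_0(a)\pm f(a))/4 .
\]
The function $(f_0\pm f)/2$ lies in $\cF$ and has norm at least $\|f_0\|/4$. So these instances have $p=1$ and $H=4/\|f_0\|$. For (b), set $V_\pm(a,z)=\pm f_z(a)/4$.

In both cases $|V_\pm|\le1/2$ and $\|V_+-V_-\|^2\le1/(4n)$. The Kullback--Leibler divergence between signs with means $v$ and $v'$ is at most $(v-v')^2/(1-v'^2)$. The divergence between the two samples is thus at most $1/3$, and by Pinsker's inequality their total variation distance is below $1/2$. The policy values differ by $\frac12\E|f(\pi(z))|$ in (a) and by $\frac12|\E f_z(\pi(z))|$ in (b). An estimate with error below half this gap identifies the sign.

\paragraph{A family of perturbations.}
Fix a smooth function $\psi$ with compact support in $(0,1)^m$, such that $|\psi|\le1$, $\int\psi=0$ and $\psi_0=\int\psi^2>0$. Divide $[0,1]^m$ into $K=k^m$ equal cells. For $\zeta\in\{-1,1\}^K$, let $\Psi_\zeta$ equal $\zeta_j$ times a translated and dilated copy of $\psi$ on cell $j$. Then
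\[
\int\Psi_\zeta\,d\nu=0,\qquad\ip{\Psi_\zeta}{\Psi_{\zeta'}}=\psi_0\,\zeta^\top\zeta'/K .
\]
Moreover $\varepsilon\Psi_\zeta\in\cF^\beta$ for $\varepsilon=c_1k^{-\beta}$, where $c_1\in(0,1]$ depends only on $\beta$ and $m$. We draw $\zeta$ uniformly. It suffices to show that each of the two mixtures has $\chi^2$ divergence at most $1/4$ from a common reference law.

\paragraph{Part (c).}
Let $V_\pm(a,z)=\pm\varepsilon\Psi_\zeta(a)\Psi_\zeta(z_1)$. Then $V_\pm(\pi_1)-V_\pm(\pi_2)=\pm\varepsilon\psi_0$. Take $V=0$ as the reference. With $\zeta'$ an independent copy of $\zeta$,
\[
1+\chi^2=\E\bigl(1+\varepsilon^2\ip{\Psi_\zeta}{\Psi_{\zeta'}}^2\bigr)^n\le\E\exp\bigl(n\varepsilon^2(\zeta^\top\zeta')^2/K^2\bigr)\le(1-2n\varepsilon^2/K)^{-1/2}.
\]
The last step holds for $2n\varepsilon^2<K$, because $\zeta^\top\zeta'$ is sub-Gaussian with variance proxy $K$. Taking $k=\lceil Cn^{1/(2\beta+m)}\rceil$ with $C$ large makes $\chi^2\le1/4$. Choosing the wrong policy costs $\varepsilon\psi_0$, which has the claimed order.

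\paragraph{Part (d).}
Let
\[
V^0_\pm(z)=(1\pm\Psi_\zeta(z_1))/8,\qquad V_\pm(a,z)=(1+\varepsilon\Psi_\zeta(a))\,V_\pm^0(z).
\]
The function $1+\varepsilon\Psi_\zeta$ lies in $2\cF^\beta$ and has norm at least one, so its normalization also lies in $2\cF^\beta$. We have $V_\pm(\pi_1)-V_\pm(\pi_2)=\pm\varepsilon\psi_0/8$. The reference is the mixture with regression function $V_\pm^0$. It is the same for both signs, by the symmetry $\zeta\mapsto-\zeta$.

Fix the sign. Reveal the coordinates of $\zeta$ for the cells that contain some $z_{1,l}$, $l\le n$. This can only increase the divergence. The contexts and the revealed coordinates have the same law under the mixture and the reference, so we condition on them. The reference then becomes a product law. Let $\zeta,\zeta'$ be conditionally independent draws. Integrating over actions and outcomes,
\[
1+\chi^2=\E\prod_{l=1}^n\bigl(1+\varepsilon^2r_l\ip{\Psi_\zeta}{\Psi_{\zeta'}}\bigr),\qquad r_l=\frac{V^0_\pm(z_l)^2}{1-V^0_\pm(z_l)^2}\in[0,1].
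\]
The product is at most $\exp(\lambda\,\zeta^\top\zeta')$, where $\lambda=\varepsilon^2\psi_0\sum_lr_l/K\in[0,n\varepsilon^2/K]$. The revealed coordinates contribute at most $n$ to $\zeta^\top\zeta'$. The others contribute a sum of at most $K$ independent signs. Hence
\[
1+\chi^2\le\exp(\lambda n+\lambda^2K/2)\le\exp(2n^2\varepsilon^2/K).
\]
Taking $k=\lceil Cn^{2/(2\beta+m)}\rceil$ with $C$ large makes $\chi^2\le1/4$, and $\varepsilon$ has order $n^{-2\beta/(2\beta+m)}$. \qed

\section{Proof of Theorem~\ref{thm:eff}}

\subsection{Derivation of the Efficiency Bound}

We use the tangent space calculus of \cite[Chapter 25]{vdV}. A gradient that lies in the closed span of the scores is the efficient influence function, and its variance is the efficiency bound. An estimator that is asymptotically linear with this influence function is regular and efficient.

Let $\cT_0$ be the space of functions $U=\dot\theta(z)^\top\phi(a)+\theta(z)^\top\dot\phi(a)$, where $\dot\theta$ is bounded and $\dot\phi$ has coordinates in the span of $\cF$. Let $\cT$ be its closure in $L^2(\nu\otimes P_z)$. By the definition of $\alpha$,
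\[
\E[U(\pi(z),z)]=\E[\dot\theta(z)^\top\phi(\pi(z))]+\int\alpha^\top\dot\phi\,d\nu .
\]
Since the span of $\cF$ is dense, \eqref{eq:W} is equivalent to
\begin{equation}\label{eq:riesz}
\ip{W}{U}=\E[U(\pi(z),z)]\qquad\text{for all }U\in\cT_0 .
\end{equation}
Consider
\[
W^\circ(a,z)=\phi(a)^\top\phi(\pi(z))+\theta(z)^\top\Omega^{-1}\alpha^\perp(a).
\]
It satisfies the first equation of \eqref{eq:W} because $\alpha^\perp$ is orthogonal to $\phi$. It satisfies the second because $\E[\theta(z)\phi(\pi(z))^\top]=\int\alpha\phi^\top d\nu$. Hence $\cW=W^\circ+\cT^\perp$. The weight $\sigma^2/\mu$ is bounded above and below, so there is a unique minimizer $W^*$. It is characterized within $\cW$ by $U^*:=\sigma^2W^*/\mu\in\cT$.

Let $k(z)$ be bounded with mean zero, and let $V_\epsilon=(\theta+\epsilon\dot\theta)^\top(\phi+\epsilon\dot\phi)$. For small $\epsilon$,
\[
dP_\epsilon=(1+\epsilon k)\bigl(1+(V_\epsilon-V)(y-V)/\sigma^2\bigr)\,dP
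\]
is a probability law with regression function $V_\epsilon$. Its score at zero is $k+U(y-V)/\sigma^2$. The derivative of the policy value along this path is $\E[k(z)V(\pi(z),z)]+\E[U(\pi(z),z)]$. By \eqref{eq:riesz}, this equals the covariance of the score with
\[
\mathrm{IF}(x)=V(\pi(z),z)-V(\pi)+\frac{W^*(a,z)}{\mu(a\mid z)}\,(y-V(a,z)).
\]
The remaining scores perturb the logging policy or the noise law and leave the policy value fixed. The former are functions of $(a,z)$ with mean zero given $z$. The latter are orthogonal to $1$ and $y$ given $(a,z)$. Both kinds are orthogonal to $\mathrm{IF}$.

The last term of $\mathrm{IF}$ equals $U^*(y-V)/\sigma^2$, so $\mathrm{IF}$ lies in the closed span of the scores. It is therefore the efficient influence function, and its variance is $V_{\rm eff}$.

If $\mu=1$ and $\sigma$ is constant, then $W^*=W^\circ$, because $W^\circ\in\cT$. The two summands of $W^\circ$ are orthogonal, which gives \eqref{eq:price}. Finally, by projection and Jensen's inequality,
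\[
\int|\Omega^{-1/2}\alpha^\perp|^2d\nu\le\int|\Omega^{-1/2}\alpha|^2d\nu\le B\,\E|\Omega^{-1/2}\theta|^2=Bp .
\]

\subsection{An Estimator that Attains the Bound}

Constants in this subsection may depend on the instance. Let $\E_n$ denote the mean over the full sample.

\emph{Leading term.} The first equation of \eqref{eq:W} gives $\int W^*V\,d\nu=V(\pi(z),z)$. By \eqref{eq:dr}, the difference $S_{\tilde W}-S_{W^*}$ tends to zero in $L^2(P)$. The functions $\tilde V$ and $1/\tilde\mu$ are bounded and converge in measure. Dominated convergence thus gives $S_{W^*}\to\mathrm{IF}+V(\pi)$ in $L^2(P)$. Since $h=o(n^{-1/2})$,
\[
\E_n[S_{\tilde W}]=\ip{\tilde W}{V}+\E_n[\mathrm{IF}]+o_P(n^{-1/2}).
\]
It suffices to estimate the remainder $V(\pi)-\ip{\tilde W}{V}$ with error $o_P(n^{-1/2})$ and add the estimate to $\E_n[S_{\tilde W}]$.

\emph{A skeleton decomposition.} Let $A=\int\tilde\phi\phi^\top d\nu=I+O(\gamma_n)$, and define
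\[
\vartheta(z)=\int\tilde\phi(a)V(a,z)\,d\nu(a),\qquad v(a)=\int\tilde\theta(z)V(a,z)\,dP_z(z),\qquad M=\int v\tilde\phi^\top d\nu .
\]
Then $\vartheta=A\theta$, $v=\E[\tilde\theta\theta^\top]\phi$ and $M=\E[\tilde\theta\theta^\top]A^\top\to\Omega$. For large $n$, put $\varphi=M^{-1}v=A^{-\top}\phi$. We have $V=\vartheta^\top\varphi$, and each $\varphi_j-\tilde\phi_j$ belongs to $C\cF_{\gamma_n}$ for a constant $C$. Define
\[
r_f(z)=f(\pi(z))-\int\tilde W(a,z)f(a)\,d\nu(a),\qquad\ell_j(f)=\E[\vartheta_j(z)r_f(z)].
\]
The remainder is
\begin{equation}\label{eq:remainder}
V(\pi)-\ip{\tilde W}{V}=\sum_j\ell_j(\tilde\phi_j)+\sum_j\ell_j(\varphi_j-\tilde\phi_j).
\end{equation}
Let $\hat\ell_j(f)$ be the mean of $S_{\tilde\phi_j}(x)\,r_f(z)$ on the first half of the sample. By \eqref{eq:dr}, its bias is $O(h\|r_f\|)$. Its standard deviation is $O(\|r_f\|/\sqrt n)$. Note that $\|r_f\|\le(\sqrt B+\|\tilde W\|)\|f\|$.

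\emph{The first sum in \eqref{eq:remainder}.} By \eqref{eq:W}, we have $r_{\phi_j}=\int(W^*-\tilde W)\phi_j\,d\nu$. Hence $\|r_{\tilde\phi_j}\|=O(\gamma_n)$, and $\hat\ell_j(\tilde\phi_j)$ estimates $\ell_j(\tilde\phi_j)$ with error $o_P(n^{-1/2})$.

\emph{The second sum.} We first show that
\begin{equation}\label{eq:equi}
\sup_{f\in\cF_{\gamma_n}}|\hat\ell_j(f)-\ell_j(f)|=o_P(n^{-1/2}).
\end{equation}
The bias is negligible. For the centered part, symmetrize with Gaussians and treat the two terms of $r_f$ separately. The score $S_{\tilde\phi_j}$ is bounded. So the increments from $f(\pi(z))$ are controlled by the $L^2$ norm under the empirical law of $\pi(z)$. By Cauchy--Schwarz, the increments from the integral are controlled by the $L^2(\nu)$ norm, times the root mean square of $\|\tilde W(\cdot,z)\|_{L^2(\nu)}$ over the sample. Dudley's entropy bound shows that the expected supremum is at most
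\[
Cn^{-1/2}\bigl(\E\,\cI(\hat\gamma_n)+\|\tilde W\|\,\cI(\gamma_n)\bigr),
\]
where $\hat\gamma_n\le1$ is the largest empirical $L^2$ norm of $f(\pi(z))$ over $\cF_{\gamma_n}$. The class $\{f^2:f\in\cF\}$ is bounded and has finite uniform entropy, so it satisfies a uniform law of large numbers. Thus $\hat\gamma_n^2\le B\gamma_n^2+o_P(1)$. Since $\cI$ is bounded on $[0,1]$ and tends to zero at the origin, \eqref{eq:equi} follows.

The second equation of \eqref{eq:W} and the identity $\vartheta=A\theta$ give $\ell_j(f)=\ip{\rho_j}{f}$, where
\[
\rho_j(a)=\int\vartheta_j(z)\,(W^*-\tilde W)(a,z)\,dP_z(z),\qquad\|\rho_j\|=O(\gamma_n).
\]
Let $\hat w_j\in L^2(\nu)$ minimize, up to $1/n$,
\[
\sup_{f\in\cF_{\gamma_n}}|\hat\ell_j(f)-\ip{w}{f}|+\|w\|/\sqrt n .
\]
At $w=\rho_j$ this objective is $o_P(n^{-1/2})$. Therefore $\|\hat w_j\|=o_P(1)$. Using \eqref{eq:equi} once more,
\[
\ell_j(\varphi_j-\tilde\phi_j)=\ip{\hat w_j}{\varphi_j}-\ip{\hat w_j}{\tilde\phi_j}+o_P(n^{-1/2}).
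\]
The term $\ip{\hat w_j}{\tilde\phi_j}$ is known. The term $\ip{\hat w_j}{\varphi_j}$ is coordinate $j$ of $M^{-1}\int\hat w_jv\,d\nu$.

The entries of $M$ and of $\int\hat w_jv\,d\nu$ have the form $\ip{W}{V}$, with the known weights $W=\tilde\theta_k(z)\tilde\phi_l(a)$ and $W=\tilde\theta_k(z)\hat w_j(a)$ respectively. Estimate them by means of $S_W$ on the second half of the sample. By \eqref{eq:dr}, the errors are $O_P(n^{-1/2})$ and $O_P(\|\hat w_j\|n^{-1/2})$. The vector $\int\hat w_jv\,d\nu$ is itself $O(\|\hat w_j\|)$, and $M$ converges to an invertible matrix. The plug-in estimate of $\ip{\hat w_j}{\varphi_j}$ therefore has error $O_P(\|\hat w_j\|n^{-1/2})=o_P(n^{-1/2})$.

Both sums in \eqref{eq:remainder} have now been estimated to the required accuracy. The resulting estimator satisfies $\check V=V(\pi)+\E_n[\mathrm{IF}]+o_P(n^{-1/2})$, which proves part (b). \qed

\end{document}
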